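# A Short Proof of the Limit Theory for the Residuals-Based Variance Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Reichold's (2022) main theorem, the limiting null distribution of Breitung's (2002) variance ratio statistic computed from regression residuals. In every sample, the square root of the statistic lies within $T^{-1/2}$ of one fixed functional of the errors and regressors. The theorem then follows from a single application of the continuous mapping theorem, for all deterministic specifications at once. Inverting one linear operator extends the proof to local alternatives. Neither result needs an additional assumption. The same set-up yields consistency of the test and shows that the rate $T^{-1}$ originally stated for fixed alternatives requires a further condition, which is also sufficient.

**Keywords:** Continuous mapping theorem, Invariance, No-cointegration test, Variance ratio

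## 1 Introduction

A regression between integrated time series may be spurious, and a common safeguard is to test its residuals for a unit root (Engle and Granger, 1987; Phillips and Ouliaris, 1990). Most such tests involve a lag length or a bandwidth. Reichold (2022, 2024) avoids both by applying the variance ratio statistic of Breitung (2002) to the residuals. His main theorem (Proposition 1) gives the limiting null distribution, which is free of nuisance parameters. His Propositions 2 and 3 concern fixed and local alternatives.[^1]

The original proof follows the construction of the statistic. It derives limits for the detrended errors and regressors, with and without deterministic terms, and then for the residuals, the denominator, the partial sums and the numerator. A last step shows that the convergence is joint. For local alternatives, the limit of the errors is taken from Perron and Rodríguez (2016, Lemma 5.1).

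This paper replaces that chain of limits by one deterministic inequality. Viewed as a step function, the residual series is an orthogonal projection in $L^2[0,1]$, and the statistic measures how much integration shrinks it. This quantity is continuous in the data, so a single passage to the limit suffices. It is also invariant under triangular transformations of the data, which removes the nuisance parameters. The autoregression for the errors is a linear equation in the same integration operator, so local alternatives need no limit theory for near-integrated processes. The proof also verifies that the limit is well defined, a point left implicit in the original.

The ingredients are classical, and the contribution lies in their arrangement. Stock (1999) treats unit root and cointegration statistics as continuous functionals of a detrended series, and Reichold (2022) uses this view of the residual process in his last step. The reading of limiting residuals as Hilbert space projections appears in Park and Phillips (1988). The triangular factorization is that of Phillips and Ouliaris (1990); see Kvist and Vera-Valdés (2026, Lemma A.5) for a recent use. Invariance under linear transformations also underlies the system version of Breitung's test (cf. Duffy and Jiao, 2026, Section 3.1). The Ornstein–Uhlenbeck limit that we rederive goes back to Phillips (1987) and Chan and Wei (1987), and the role of $R^2$ to Pesavento (2004).

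For fixed alternatives we do not recover the original statement, because it is false under the stated assumption alone. We prove it under the condition that its original proof imports from Phillips and Hansen (1990), show that this condition is necessary, and give the rate that holds without it.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

We write $\lfloor x\rfloor$ and $\lceil x\rceil$ for $x$ rounded down and up, $1_m$ for a vector of $m$ ones, and $|\cdot|$ for the Euclidean norm. The norm of $H:=L^2[0,1]$ and operator norms are denoted by $\|\cdot\|$. For column vectors of functions, $\langle f,g\rangle:=\int_0^1f(r)g(r)'dr$. Weak convergence and convergence in probability as $T\to\infty$ are written $\overset{w}{\to}$ and $\overset{p}{\to}$.

[^1]: Numbering and assumptions refer to the 2022 arXiv version; we make no claim about the assumptions of the journal version. The three propositions concern OLS detrending. The GLS variant discussed in Reichold's remarks is not treated here.

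## 2 The Model and Assumptions

The setting is that of Reichold (2022). For $t=1,\dots,T$, a scalar $y_t$ and an $m$-vector $x_t$ satisfy

$$
x_t=x_0+\mu t+\sum_{s=1}^tv_s,\qquad y_t=d_t'\tau+x_t'\beta+u_t,\qquad u_t=\rho u_{t-1}+\xi_t, \tag{2.1}
$$

with $u_0=o_{\mathbb P}(T^{1/2})$. No cointegration means $\rho=1$, and cointegration means $|\rho|<1$.

**Assumption 1.** *The process $w_t:=[\xi_t,v_t']'$, $t\in\mathbb Z$, is strictly stationary and ergodic. It has mean zero, a finite positive definite covariance matrix, and a spectral density $f_{ww}$ that is continuous on $(-\pi,\pi]$, with $\Omega:=2\pi f_{ww}(0)>0$. In addition,*

$$
T^{-1/2}\sum_{t=1}^{\lfloor rT\rfloor}w_t\overset{w}{\to}B(r),\qquad 0\le r\le1, \tag{2.2}
$$

*where $B=[B_\xi,B_v']'$ is a Brownian motion with covariance matrix $\Omega$.*

Partition $\Omega$ conformably and put $R^2:=\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi}/\Omega_{\xi\xi}$ and $\sigma^2:=\Omega_{\xi\xi}(1-R^2)>0$. The block triangular square root of $\Omega$ gives

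$$
B_\xi=\sigma(W_{\xi\cdot v}+\delta'W_v),\qquad B_v=\Omega_{vv}^{1/2}W_v, \tag{2.3}
$$

where $W=[W_{\xi\cdot v},W_v']'$ is a standard Brownian motion and $\delta:=\sigma^{-1}\Omega_{vv}^{-1/2}\Omega_{v\xi}$. Thus $|\delta|^2=R^2/(1-R^2)$.

There are three deterministic specifications, each with an associated $p$-vector of functions $D$.

| Case | $d_t$ | $D(r)$ | Restrictions |
|---|---|---|---|
| D0 | absent | absent | $x_0=\mu=0$ |
| D1 | $1$ | $1$ | $x_0=O_{\mathbb P}(1)$, $\mu=0$ |
| D2 | $[1,t]'$ | $[1,r]'$ | $x_0=O_{\mathbb P}(1)$ |

## 3 Asymptotic Theory

### 3.1 Preliminary Data Detrending

The test first removes $d_t$ from $y_t$ and $x_t$ by OLS and then regresses the detrended $y_t$ on the detrended $x_t$. Call the residuals $\widehat u_t$. In continuous time, let $\widetilde P$ be the residual from projecting a process $P$ on $D$ in $H$, and for scalar $P$ put

$$
\widetilde P^+:=\widetilde P-\widetilde W_v'\langle\widetilde W_v,\widetilde W_v\rangle^{-1}\langle\widetilde W_v,\widetilde P\rangle. \tag{3.1}
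$$

By the Frisch–Waugh–Lovell theorem, each of these two-step constructions is a single projection. Thus $\widehat u_t$ is the residual of $y_t$, or equivalently of $u_t$, on $(d_t,x_t)$. Likewise, $\widetilde P^+$ is the residual of $P$ on $(D,W_v)$. Detrending plays no further role.

### 3.2 The Variance Ratio Test

The test rejects for small values of

$$
\mathrm{VR}:=\frac{T^{-2}\sum_{t=1}^T\big(\sum_{s=1}^t\widehat u_s\big)^2}{\sum_{t=1}^T\widehat u_t^2}. \tag{3.2}
$$

We set $\mathrm{VR}:=0$ if the regressors are collinear or all residuals vanish. The proofs show that this event has probability tending to zero. The main theorem is the following.

**Proposition 1** (Reichold, 2022). *Suppose that (2.1) and Assumption 1 hold with $\rho=1$. In each of the cases D0, D1 and D2,*

$$
\mathrm{VR}\overset{w}{\to}\frac{\int_0^1\big(\int_0^r\widetilde W_{\xi\cdot v}^+(s)\,ds\big)^2dr}{\int_0^1\big(\widetilde W_{\xi\cdot v}^+(r)\big)^2dr}. \tag{3.3}
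$$

Under cointegration, the size of the statistic is governed by the sample cross moment

$$
Q_T:=T^{-1}\sum_{1\le s\le t\le T}v_su_t.
$$

**Proposition 2.** *Suppose that (2.1) and Assumption 1 hold with fixed $|\rho|<1$. In each of the cases D0, D1 and D2:*

*(a) $\mathrm{VR}=O_{\mathbb P}(T^{-1}\log^2T)$, so the test is consistent.*

*(b) $\mathrm{VR}=O_{\mathbb P}(T^{-1})$ if and only if $Q_T=O_{\mathbb P}(1)$.*

*(c) For every positive sequence $\ell_T=o(\log^2T)$, there is a Gaussian process satisfying Assumption 1, with $m=1$, such that $T\,\mathrm{VR}/\ell_T\overset{p}{\to}\infty$ when $\rho=0$.*

**Remark 1.** Reichold (2022, Proposition 2) states the rate $T^{-1}$ under Assumption 1 alone. Part (c) with $\ell_T=1$ is a counterexample. His proof takes boundedness of the cross moment from Phillips and Hansen (1990), and part (b) gives his conclusion from that premise. The premise holds whenever $Q_T$ has its usual limit, a stochastic integral plus a one-sided long-run covariance, so standard applications are unaffected. A continuous spectral density, however, does not make that covariance finite. For iterated sums under summable correlations, see Engel, Friz and Orenshtein (2024).

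### 3.3 Local Asymptotic Power

Let $\rho=\rho_T:=1+c/T$, and define

$$
J_{\xi\cdot v}^c(r):=\int_0^re^{c(r-s)}\,d\Big(W_{\xi\cdot v}(s)+\sqrt{R^2/(1-R^2)}\;m^{-1/2}1_m'W_v(s)\Big).
$$

Write $\widetilde J_{\xi\cdot v}^{c,+}$ for its residual in the sense of (3.1).

**Proposition 3** (Reichold, 2022, for $c\le0$). *Suppose that (2.1) and Assumption 1 hold with $\rho=1+c/T$, $c\in\mathbb R$. In each of the cases D0, D1 and D2,*

$$
\mathrm{VR}\overset{w}{\to}\frac{\int_0^1\big(\int_0^r\widetilde J_{\xi\cdot v}^{c,+}(s)\,ds\big)^2dr}{\int_0^1\big(\widetilde J_{\xi\cdot v}^{c,+}(r)\big)^2dr}. \tag{3.4}
$$

**Remark 2.** Of Assumption 1, the proofs of Propositions 1 and 3 use only (2.2) and $\Omega>0$.

## 4 Summary and Conclusion

Up to a uniformly small error, the variance ratio statistic is one continuous and invariant functional of the errors and regressors. Continuity gives its limit under the null hypothesis and under local alternatives, and invariance gives the form of that limit. The test is consistent under the same assumption, while the rate $T^{-1}$ holds exactly when the cross moment $Q_T$ is bounded in probability.

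## References

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. *Journal of Econometrics* 108, 343–363.

Chan, N. H. and C. Z. Wei (1987). Asymptotic inference for nearly nonstationary AR(1) processes. *Annals of Statistics* 15, 1050–1063.

Duffy, J. A. and X. Jiao (2026). Inference on common trends in a cointegrated nonlinear SVAR. *Oxford Bulletin of Economics and Statistics*; arXiv:2507.22869.

Engel, M., P. K. Friz and T. Orenshtein (2024). Nonlinear effects within invariance principles. arXiv:2402.13748.

Engle, R. F. and C. W. J. Granger (1987). Co-integration and error correction: Representation, estimation, and testing. *Econometrica* 55, 251–276.

Kvist, O. and J. E. Vera-Valdés (2026). Cointegration by parts: Locating cointegration in time. arXiv:2609.10020.

Park, J. Y. and P. C. B. Phillips (1988). Statistical inference in regressions with integrated processes: Part 1. *Econometric Theory* 4, 468–497.

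Perron, P. and G. Rodríguez (2016). Residuals-based tests for cointegration with generalized least-squares detrended data. *Econometrics Journal* 19, 84–111.

Pesavento, E. (2004). Analytical evaluation of the power of tests for the absence of cointegration. *Journal of Econometrics* 122, 349–384.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74, 535–547.

Phillips, P. C. B. and B. E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. *Review of Economic Studies* 57, 99–125.

Phillips, P. C. B. and S. Ouliaris (1990). Asymptotic properties of residual based tests for cointegration. *Econometrica* 58, 165–193.

Reichold, K. (2022). A residuals-based nonparametric variance ratio test for cointegration. arXiv:2211.06288.

Reichold, K. (2024). A residual-based nonparametric variance ratio no-cointegration test. *Journal of Time Series Analysis* 45, 847–856.

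Stock, J. H. (1999). A class of tests for integration and cointegration. In R. F. Engle and H. White (eds.), *Cointegration, Causality, and Forecasting*. Oxford University Press.

Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge University Press.

## Appendix A: Proofs

Let $Kf(r):=\int_0^rf(s)\,ds$, a bounded injective operator on $H$. For $(f,g)\in H\times H^{p+m}$ with linearly independent components, define

$$
\varphi(f;g):=\frac{\|Ke\|}{\|e\|},\qquad e:=f-g'\langle g,g\rangle^{-1}\langle g,f\rangle,
$$

and set $\varphi:=0$ otherwise. Here $e$ is the residual of $f$ on $g$. Two properties can be read off the definition.

- *Continuity.* The tuples with independent components form an open set, the one where the Gram determinant is nonzero. The functional $\varphi$ is continuous there.
- *Invariance.* The value of $\varphi$ does not change if $g$ is replaced by another basis of its span, if an element of that span is added to $f$, or if $f$ is multiplied by a nonzero number.

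**Proof of Proposition 1.** Identify a sample $a_1,\dots,a_T$ with the step function $r\mapsto a_{\lceil rT\rceil}$. Inner products become sample averages, so OLS becomes projection in $H$. Let $U_T$, $D_T$ and $B_T=[B_{\xi,T},B_{v,T}']'$ be the step functions of $T^{-1/2}u_t$, $D(t/T)$ and $T^{-1/2}\sum_{s\le t}w_s$.

*The inequality.* In all three cases $d_t$ absorbs $x_0+\mu t$, so the regressors have the same span as $(D_T,B_{v,T})$. The step function $e$ of $T^{-1/2}\widehat u_t$ is therefore the residual of $U_T$ on $(D_T,B_{v,T})$. With

$$
K_Tf(r):=\int_0^{\lceil rT\rceil/T}f(s)\,ds,
$$

definition (3.2) reads $\mathrm{VR}^{1/2}=\|K_Te\|/\|e\|$. Since $(K_T-K)f(r)$ is an integral of $f$ over an interval of length at most $1/T$, the Cauchy–Schwarz inequality gives $\|K_T-K\|\le T^{-1/2}$. Hence, in every sample and for every $\rho$,

$$
\big|\mathrm{VR}^{1/2}-\varphi(U_T;D_T,B_{v,T})\big|\le T^{-1/2}. \tag{A.1}
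$$

If the arguments of $\varphi$ are linearly dependent, both terms are zero by convention.

*The limit.* By (2.2), $B_T\overset{w}{\to}B$ in $H^{1+m}$.[^2] Also $D_T\to D$, and $\rho=1$ gives $U_T=B_{\xi,T}+T^{-1/2}u_0$. Thus $(U_T,D_T,B_{v,T})\overset{w}{\to}(B_\xi,D,B_v)$.

The components of this limit are almost surely linearly independent. Indeed, outside one null set the quadratic variation matrix of $B$ along dyadic partitions equals $\Omega$. A linear relation would make some $a'B$ continuously differentiable, so that $a'\Omega a=0$. Then $a=0$, and the coefficients on $D$ vanish as well.

The continuous mapping theorem and (A.1) now give

$$
\mathrm{VR}^{1/2}\overset{w}{\to}\varphi(B_\xi;D,B_v)=\varphi(W_{\xi\cdot v};D,W_v),
$$

where the equality is invariance applied to (2.3). The square of the right-hand side is the limit in (3.3). $\square$

[^2]: Rounding $rT$ up instead of down changes the process in (2.2) by at most its largest jump, which is $o_{\mathbb P}(1)$ because $B$ is continuous. Skorokhod convergence to a continuous path is uniform and so implies convergence in $H$.

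**Proof of Proposition 2.** Let $u_t^*:=\sum_{j\ge0}\rho^j\xi_{t-j}$. Then $(u_t^*,v_t)$ is stationary and ergodic, and $s^2:=\mathbb E(u_0^*)^2>0$ because $\xi_t=u_t^*-\rho u_{t-1}^*$. The density $f_{ww}$ is bounded, since it is continuous on $[0,\pi]$ and $f_{ww}(-\lambda)=\overline{f_{ww}(\lambda)}$. So there is a constant $C$ such that, for all real weights $\alpha_t$,

$$
\mathbb E\Big(\sum_t\alpha_tu_t^*\Big)^2\le C\sum_t\alpha_t^2,\qquad \mathbb E\Big|\sum_t\alpha_tv_t\Big|^2\le C\sum_t\alpha_t^2. \tag{A.2}
$$

Let $f_T$ be the step function of $u_t$. We claim that

$$
\|f_T\|\overset{p}{\to}s,\qquad \|K_Tf_T\|+|\langle D_T,f_T\rangle|=O_{\mathbb P}(T^{-1/2}),\qquad Q_T=O_{\mathbb P}(\log T). \tag{A.3}
$$

We may replace $u_t$ by $u_t^*$ here, because their difference is $\rho^t(u_0-u_0^*)$, where $u_0-u_0^*=o_{\mathbb P}(T^{1/2})$, and $\sum_t|\rho|^t(1+\mathbb E|\sum_{j\le t}v_j|)<\infty$. The first claim is then the ergodic theorem, and the second follows from (A.2).

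For the third claim we use the bisection idea of Rademacher and Menshov. Put $N(n):=\mathbb E|\sum_{1\le j\le t\le n}v_ju_t^*|$. Splitting at $k=\lfloor n/2\rfloor$ leaves two sums of the same form and the product $(\sum_{j\le k}v_j)(\sum_{k<t\le n}u_t^*)$. Stationarity, Cauchy–Schwarz and (A.2) yield

$$
N(1)\le C,\qquad N(n)\le N(\lfloor n/2\rfloor)+N(\lceil n/2\rceil)+Cn\quad(n\ge2).
$$

By induction, $N(n)\le Cn(1+\lceil\log_2n\rceil)$. This proves (A.3).

Next put $G_T:=[D_T',B_{v,T}']'$, $\Gamma_T:=\langle G_T,G_T\rangle$ and $b_T:=\langle G_T,f_T\rangle$. Since $\langle B_{v,T},f_T\rangle=T^{-1/2}Q_T$, (A.3) gives $T^{1/2}|b_T|=|Q_T|+O_{\mathbb P}(1)$. The fitted function $\widehat f_T:=G_T'\Gamma_T^{-1}b_T$ satisfies

$$
\|\widehat f_T\|^2=b_T'\Gamma_T^{-1}b_T,\qquad \|K_T\widehat f_T\|^2=b_T'\Gamma_T^{-1}\langle K_TG_T,K_TG_T\rangle\Gamma_T^{-1}b_T.
$$

The matrices of both quadratic forms have almost surely positive definite weak limits, because $(D,B_v)$ has independent components and $K$ is injective. Their eigenvalues and the reciprocals of these are therefore $O_{\mathbb P}(1)$. In particular, $\|f_T-\widehat f_T\|\overset{p}{\to}s$. The triangle inequality gives

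$$
(T\,\mathrm{VR})^{1/2}=\frac{T^{1/2}\|K_Tf_T-K_T\widehat f_T\|}{\|f_T-\widehat f_T\|}=Z_T|Q_T|+O_{\mathbb P}(1), \tag{A.4}
$$

where $Z_T>0$ and both $Z_T$ and $1/Z_T$ are $O_{\mathbb P}(1)$. The rate in (a) and the equivalence in (b) follow. The test is consistent because the limit in (3.3) is almost surely positive.

For (c), let $\kappa_h$ decrease to zero so slowly that $\kappa_T\log T/(1+\ell_T^{1/2})\to\infty$. Let all $v_t$ and $\varepsilon_t$, $t\in\mathbb Z$, be independent standard normal variables, and set

$$
\xi_t:=\varepsilon_t+\eta_t,\qquad \eta_t:=\sum_{h\ge1}\frac{\kappa_h}{h}(v_{t-h}-v_{t+h}).
$$

As a square summable moving average of independent normal variables, $w_t$ is Gaussian, stationary and ergodic. Its covariance matrix is diagonal and positive definite, and

$$
2\pi f_{ww}=\begin{bmatrix}1+|\psi|^2&\psi\\ \overline\psi&1\end{bmatrix},\qquad \psi(\lambda):=-2i\sum_{h\ge1}\frac{\kappa_h}{h}\sin(h\lambda).
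$$

The Chaundy–Jolliffe theorem states that, for $a_h$ decreasing to zero, $\sum_ha_h\sin(h\lambda)$ converges uniformly if and only if $ha_h\to0$ (Zygmund, 1959, Chapter V, Theorem 1.3). So $\psi$ is continuous with $\psi(0)=0$, and $\Omega$ is the identity matrix.

By Fejér's theorem, $\operatorname{Var}(\sum_{t\le n}\eta_t)=o(n)$. By Gaussianity, a sum of $n$ consecutive $\eta_t$ has fourth moment $O(n^2)$, so the linear interpolation of $T^{-1/2}\sum_{t\le rT}\eta_t$ is tight by Kolmogorov's criterion. It therefore tends to zero uniformly in probability. Donsker's theorem for $(\varepsilon_t,v_t)$ gives (2.2), and Assumption 1 holds.

For $\rho=0$ we have $u_t=\xi_t$, and so

$$
\mathbb EQ_T=\sum_{h=1}^T\Big(1-\frac hT\Big)\frac{\kappa_h}{h}\ge\kappa_T(\log T-1).
$$

Write $Q_T=\zeta'A\zeta$, where $\zeta$ stacks $w_1,\dots,w_T$ and the symmetric matrix $A$ has $T(T+1)$ nonzero entries, each equal to $1/(2T)$. The covariance matrix $\Sigma$ of $\zeta$ satisfies $\|\Sigma\|\le2\pi\sup_\lambda\|f_{ww}(\lambda)\|$. Hence

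$$
\operatorname{Var}Q_T=2\operatorname{tr}\big((A\Sigma)^2\big)\le2\|\Sigma\|^2\operatorname{tr}(A^2)=O(1).
$$

Thus $Q_T/(1+\ell_T^{1/2})\overset{p}{\to}\infty$, and (A.4) proves (c). $\square$

**Proof of Proposition 3.** Summing $u_s-u_{s-1}=(c/T)u_{s-1}+\xi_s$ over $s=1,\dots,t$ gives

$$
(\rho_TI-cK_T)U_T=B_{\xi,T}+\rho_TT^{-1/2}u_0.
$$

The operator on the left converges in norm to $I-cK$. The Neumann series of the latter converges for every $c$ and gives the bounded inverse

$$
(I-cK)^{-1}f(r)=f(r)+c\int_0^re^{c(r-s)}f(s)\,ds. \tag{A.5}
$$

Inversion is continuous in operator norm, so $(U_T,D_T,B_{v,T})\overset{w}{\to}(Y,D,B_v)$ with $Y:=(I-cK)^{-1}B_\xi$. The difference $Y-B_\xi=cKY$ is continuously differentiable, so the linear independence argument in the proof of Proposition 1 applies unchanged. By (A.1), continuity and invariance,

$$
\mathrm{VR}^{1/2}\overset{w}{\to}\varphi\big((I-cK)^{-1}(W_{\xi\cdot v}+\delta'W_v);D,W_v\big).
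$$

An orthogonal transformation of $W_v$ changes neither its span nor the law of $W$. We may therefore replace $\delta$ by the vector $\sqrt{R^2/(1-R^2)}\,m^{-1/2}1_m$, which has the same length. Integration by parts in (A.5) then identifies the first argument of $\varphi$ as $J_{\xi\cdot v}^c$, and squaring gives (3.4). $\square$
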